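# Gated associative memory with parallel neuromodulators and baseline activity: permanent order-one overlap at every load in the thermodynamic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goto, Lopez Rios, Scholz and Vaikuntanathan observed that switch-like, activity-dependent gates appear to make the transient retrieval of an overloaded Hebbian network permanent. Their long-time theory assumes that the dynamics converges. We prove both convergence and permanence when each neuron is gated by at least two independent modulators and the activation has a positive baseline. Both additions to their model may be arbitrarily weak, and the thermodynamic limit is taken before the long-time limit. For binary gates and Euler dynamics, at every load and every gain, the overlap stays above a fixed fraction of its initial value forever, uniformly in the time step. A positive fraction of the gates never opens, the network converges without aging, and macroscopically distinct cues give distinct steady states. For logistic gates of large steepness $\gamma$, the overlap bound holds up to time $\exp(\gamma^{\varepsilon})$, also in continuous time. The proof rests on a friction law: moving the modulatory fields costs a definite amount of energy, however slowly it is done. The original case of one modulator and zero baseline is not covered.

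**Significance statement.** Glassy networks can keep drifting on ever longer timescales, so no simulation can certify that a frozen memory stays frozen. We show that, in an infinite network with baseline activity, two parallel random on–off gates stop this drift. The gates know nothing about the stored patterns, yet they rule out total memory loss at every load.

## I. INTRODUCTION

A Hebbian network retrieves a memory by descending an energy landscape [1]. Above a critical load the retrieval states disappear [2], although a cued trajectory can still pass close to the pattern before leaving it [3].

Multiplicative gates offer a way to halt this escape. In random recurrent networks they can freeze a subpopulation, which then stabilizes the rest [4, 5]. Goto et al. [6] brought such gates to associative memory as a model of neuromodulation. Their simulations show order-one overlap far above capacity and a continuum of steady states. They also ask whether these effects survive in the thermodynamic and long-time limits. Their affirmative answer uses a dynamical mean-field theory (DMFT) that assumes a fixed point and takes the statistics of the frozen neurons from a numerical solution at finite time.

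This assumption contains the main difficulty. The gates are driven by the activity, so continued drift can eventually reopen all of them. Such drift, known as aging, is typical of mean-field glasses [7, 8]. Rigorous DMFT is available on bounded time intervals [9, 10]. The long-time convergence results we know of require convexity, high temperature or a strong signal; see, for example, [11, 12].

Here we prove convergence and permanent order-one overlap with no restriction on load or gain. We need at least two modulators acting in parallel and a positive baseline activity. The results concern the limit $N\to\infty$ at fixed time, with bounds that are uniform in time. Permanence holds for binary gates under Euler dynamics. Steep graded gates retain the memory for longer than any power of their steepness.

The mechanism is friction. Suppose one modulator shuts a neuron off, and another reopens it after the network has moved. The neuron's input has changed in the meantime, so it must relax and dissipate energy. This cost does not vanish when the motion is slow. Since the available energy is finite, the network must stop. The main work is to make the argument hold on all scales, because very small motions in very many directions could also reopen every gate.

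Section II defines the model, and Sec. III states the results. Section IV presents the DMFT and the friction law, from which Sec. V deduces the results. Section VI discusses their limits. The remaining proofs are in the Supplementary Information (SI).

## II. MODEL AND BACKGROUND

### A. Gated network with parallel neuromodulators

The network has $N$ neurons and stores $P$ patterns $\boldsymbol\xi^\mu$, with $P/N\to\alpha\in(0,\infty)$. The neurons obey

$$\partial_t x_i=s_i(h_i-x_i),\qquad \mathbf h=M\phi(\mathbf x),\qquad M=\frac{g}{\sqrt{PN}}\sum_{\mu=1}^P\boldsymbol\xi^\mu\boldsymbol\xi^{\mu\top}-\kappa I. \tag{1}$$

Here $g>0$ and $0\le\kappa\le g\sqrt\alpha$. The choice $\kappa=0$ keeps the Hebbian self-couplings, and $\kappa=g\sqrt\alpha$ removes them. The gate is a sum over $K\ge2$ modulators:

$$s_i=\sum_{k=1}^K a_k\,\sigma(z_i^k),\qquad \tau\,\partial_t\mathbf z^k=-\mathbf z^k+\frac1{\sqrt N}W^k\phi(\mathbf x), \tag{2}$$

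with $\tau>0$, $a_k>0$ and $\sum_k a_k=1$.

#### 1. Functional forms and parameterization

We take

$$\phi(x)=b+(1-b)\tanh x,\quad 0<b<1,\qquad \sigma(z)=(1+e^{-\gamma z})^{-1}.$$

The binary gate, $\gamma=\infty$, is $\sigma(z)=\mathbf 1\{z>0\}$. The pattern entries are uniform signs. The entries of $W^k$ and $\mathbf z^k(0)$ are standard Gaussians. The cue is

$$x_i(0)=u_i\xi_i^1+\nu_i, \tag{3}$$

where the $\nu_i$ are standard Gaussians. The amplitudes $u_i$ are identically distributed on a finite subset of $[0,\bar u]$ and have positive mean. All these variables are independent. A neuron with $u_i=0$ is called *uncued*.

Unless stated otherwise, we use the Euler scheme for (1)–(2), as in the simulations of [6], with any step

$$0<\delta\le\min\{1,\ \tau,\ 1/(2\kappa)\}.$$

A subscript $n$ refers to time $n\delta$. All constants, including $c,C>0$, depend only on $\alpha,g,\kappa,\tau,b,(a_k),\bar u$. They do not depend on $\delta$, on $\gamma$ or on time.

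#### 2. Relation to the original model

The model of [6] has $\kappa=0$, $K=1$ and $b=0$. It is a limit of ours as $a_1\to1$ and $b\to0$. Both extra features have a biological reading. Neurons commonly respond to several modulators [13], and parallel conductances add. The value $b=1/2$ makes $\phi$ a nonnegative logistic firing rate.

### B. The ungated benchmark

Retrieval is measured by the overlap $N^{-1}\sum_i\xi_i^1\phi(x_i)$. An overloaded network without gates may keep a remanent overlap [14], but it can also forget completely.

For example, take $\kappa=g\sqrt\alpha$. The Marchenko–Pastur edges give $\|M\|\to g(2+\alpha^{-1/2})$. If this number is below $1/(1-b)$, the ungated dynamics is a contraction. The cued trajectory then merges exponentially fast with the one started from $u\equiv0$, whose limiting overlap is zero. The conclusions below are therefore false in general without gates.

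## III. MAIN RESULTS

On every finite time interval, the empirical law of the single-neuron trajectories has a deterministic limit as $N\to\infty$ (Proposition 3). We write $x_n,h_n,s_n$ for the limiting process and $m_n$ for the limiting overlap. If $\mathbb P(u=0)>0$, we write $m_n^{\rm un}$ for the overlap averaged over uncued neurons only. Thus $m_0>0$ and $m_0^{\rm un}=0$.

### A. Order-one overlap at every load

**Theorem 1.** *Let $K\ge2$ and $0<b<1$. For every load $\alpha$ and gain $g$ there are constants $p,\varepsilon,\gamma_0>0$ such that, for all $\gamma\in[\gamma_0,\infty]$,*

$$m_n\ge p\,m_0\quad\text{for }0\le n\delta\le e^{\gamma^\varepsilon},\qquad m_n^{\rm un}\ge p\,m_0\quad\text{for }1\le n\delta\le e^{\gamma^\varepsilon}.$$

*For binary gates there is no upper limit on the time. For finite $\gamma$, the overlaps of the differential equations (1)–(2) also converge as $N\to\infty$ and obey the same bounds.*

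The second bound shows that the network does more than preserve its input. Neurons that received no information from the cue acquire it through the synapses and keep it.

### B. Freezing and continuous multistability

**Theorem 2.** *Let $K\ge2$, $0<b<1$ and $\gamma=\infty$. For every load and gain there is a constant $p>0$ such that the Euler dynamics has the following properties.*

*(a) In the limiting process, each gate almost surely switches only finitely many times. The variables $x_n$ and $h_n$ converge in mean square, and $s_\infty(h_\infty-x_\infty)=0$. In particular, $m_n$ converges and there is no aging: $\mathbb E\,\phi(x_n)\phi(x_l)$ has a limit as $n,l\to\infty$.*

*(b) In the limiting process, a neuron never opens with probability at least $p$. Moreover $\mathbb E(h_\infty-x_\infty)^2\ge p$, so the steady state is not a fixed point of the ungated network.*

*(c) Run the same network, with the same $\mathbf z^k(0)$, from two cues of the form (3). Suppose the data $(u_i,\nu_i,u_i',\nu_i')$ are i.i.d. across neurons and independent of the network, with $\mathbb E(x_0-x_0')^2>0$. Then for each $n$, with probability tending to one as $N\to\infty$,*

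$$|\mathbf x_n-\mathbf x_n'|^2\ge p\,|\mathbf x_0-\mathbf x_0'|^2.$$

Part (c) is a quantitative form of the multistability seen in [6]. Varying only the cue amplitude already produces a continuum of macroscopically distinct steady states.

## IV. THERMODYNAMIC LIMIT AND TIME-ASYMPTOTIC BEHAVIOR

### A. Self-consistent DMFT equations

Put $\beta=g/\sqrt\alpha$ and $\phi_n=\phi(x_n)$. The single-site process starts from $x_0=u\xi+\nu$ and obeys

$$x_{n+1}=x_n+\delta s_n(h_n-x_n),\qquad h_n=\chi_n+\sum_{l\le n}\Gamma_{nl}\phi_l,\qquad \chi_n=\beta(\xi m_n+\eta_n). \tag{4}$$

The crosstalk $\eta$ is a centered Gaussian process. The equations close through

$$m_n=\mathbb E\,\xi\phi_n,\qquad R_{nl}=\mathbb E\,\frac{\partial\phi_n}{\partial\eta_l},\qquad G=(I-R)^{-1},\qquad \Gamma=\alpha\beta G-\kappa I,$$

$$\psi_n=\sum_{l\le n}G_{nl}\phi_l,\qquad \mathbb E\,\eta_n\eta_l=\alpha\,\mathbb E\,\psi_n\psi_l. \tag{5}$$

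To describe the gates, regard $\phi_n$ as a vector in $\mathcal H=L^2\oplus\mathbb R e_0$, where $e_0$ is an extra unit vector. Define the filtered trajectory

$$\zeta_0=e_0,\qquad \zeta_{n+1}=\zeta_n+\frac\delta\tau(\phi_n-\zeta_n). \tag{6}$$

Each $z^k$ is a centered Gaussian process with covariance $\langle\zeta_n,\zeta_l\rangle$, and $s_n=\sum_k a_k\sigma(z_n^k)$. The objects $\xi,u,\nu,\eta,z^1,\dots,z^K$ are independent. We write $z=(z^1,\dots,z^K)$. Since $R$ is strictly lower triangular, these equations define the process recursively. They are the discrete analogues of the equations derived heuristically in [3, 6].

**Proposition 3.** *On any finite time interval, the empirical law of $(\xi_i^1,u_i,x_i,h_i,z_i)$ converges in probability to the law defined by (4)–(6), weakly and with second moments.*

We also use a *passive copy* of the neuron, which has the same gates but no feedback:

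$$Y_0=x_0,\qquad Y_{n+1}=Y_n+\delta s_n(\chi_n-Y_n). \tag{7}$$

Let $\Pi$ be the orthogonal projection in $L^2$ onto the closed span of the $\eta_n$.

**Lemma 4.**

*(a) The entries of $G-I$ and $\Gamma$ are nonnegative.*

*(b) The linear map $\mathcal G:\phi_n\mapsto\psi_n$ satisfies $\sqrt\alpha\,\|\mathcal Gv-v\|=\|\Pi v\|$ on the span of the $\phi_n$. The linear maps sending $\phi_n$ to $\psi_n$, to $\chi_n$ and to $h_n$ have norm at most $C$.*

*(c) For all $n$,*

$$\mathbb E[\phi_n\mid z]\ge b,\qquad \mathbb E\psi_n\ge b,\qquad \sum_l\Gamma_{nl}\le C,\qquad \langle 1+e_0,\zeta_n\rangle\ge b,\qquad c\le\|\zeta_n\|\le1.$$

*(d) We have $|h_n-\chi_n|+|x_n-Y_n|\le C$. Given $(z,\xi,u)$, both $\chi_n$ and $Y_n$ are Gaussian, with absolute mean and variance at most $C$.*

### B. The friction law

Define the force, the dissipation of one neuron, and the cost of one step by

$$f_n=h_n-x_n,\qquad \Delta_n=\int_{x_n}^{x_{n+1}}\phi'(y)(h_n-y)\,dy,\qquad d_n=\mathbb E\Delta_n+\delta\|\phi_n-\zeta_n\|^2.$$

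A *window* is a set $I=\{n_0,\dots,n_1\}$. Its duration is $(n_1-n_0)\delta$. Its cost, diameter and width are

$$D(I)=\sum_{n_0\le n<n_1}d_n,\qquad r(I)=\max_{n,l\in I}\|\zeta_n-\zeta_l\|,\qquad w(I)=\mathbb E\max_{n\in I}z_n^1.$$

The expected oscillation of $z^1$ on $I$ is $2w(I)$. Considering just two times shows that $r(I)\le3w(I)$.

The Hopfield energy decreases whatever the gates do. This gives the following budget.

**Lemma 5.** *We have $\sum_{n\ge0}d_n\le C$ and*

$$(\phi_{n+1}-\phi_n)^2\le2\delta s_n\Delta_n,\qquad \Delta_n\ge c\,\delta s_nf_n^2e^{-2|x_n|-2|h_n|}. \tag{8}$$

*For $n,l\in I$,*

$$\|\phi_n-\phi_l\|+\|\zeta_n-\zeta_l\|\le C\sqrt{|n-l|\,\delta\,D(I)}. \tag{9}$$

Inequality (9) allows arbitrarily cheap motion, provided it is slow. The next theorem removes this possibility.

**Theorem 6 (friction law).** *Let $K\ge2$ and $0<b<1$. There are constants $q,X_0\ge1$ with the following property. Let $1\le T<\infty$ satisfy $(2\log 2T)^{q+1}\le\gamma$. For every window $I$ in the time interval $[0,T]$ and every $X\ge X_0$,*

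$$D(I)\le e^{-X}\quad\Longrightarrow\quad w(I)\le X^{-q}.$$

For binary gates $T$ is arbitrary, so the duration of the window plays no role.

We use two standard Gaussian facts [15]. The first follows from the Cameron–Martin formula and Jensen's inequality. For every symmetric set $B\subset\mathbb R^I$ and every $e\in\mathcal H$,

$$\mathbb P\big((z_n^1-\langle e,\zeta_n\rangle)_{n\in I}\in B\big)\ge \exp(-\|e\|^2/2)\,\mathbb P\big((z_n^1)_{n\in I}\in B\big). \tag{10}$$

The second follows from concentration of Gaussian maxima. If $I$ is the union of $J$ windows $I_j$, then

$$w(I)\le\max_j w(I_j)+r(I)\sqrt{2\log J}. \tag{11}$$

## V. STABILIZATION OF MEMORIES AND CONTINUOUS MULTISTABILITY

### A. A population that stays closed

Set $\varepsilon=1/(q+2)$. For finite $\gamma\ge\gamma_0$ put $T=e^{\gamma^\varepsilon}$. If $\gamma_0$ is large, Theorem 6 applies and $Te^{-\gamma}\le1/2$. For $\gamma=\infty$, take any finite $T\ge1$.

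Group the times in $[0,T]$ by the value of $\lfloor e^{X_0}\sum_{l<n}d_l\rfloor$. By Lemma 5 this gives at most $C$ windows. Each has cost at most $e^{-X_0}$, and hence width at most $1$. By (11), there is a constant $C_1$ with

$$\mathbb E\max_{n\delta\le T}|z_n^1|\le C_1. \tag{12}$$

Thus $\max|z_n^1|\le2C_1$ with probability at least $1/2$. Apply (10) with $e=-(2C_1+1)(1+e_0)/b$. By Lemma 4(c) and the independence of the modulators, the event

$$\mathcal N=\{z_n^k\le-1\ \text{for all }k\text{ and all }n\delta\le T\}$$

has probability at least a constant $p_0>0$. For $\gamma=\infty$, letting $T\to\infty$ gives the same bound with $T=\infty$.

### B. Proof of Theorem 1

Let $x^+$ and $x^-$ solve (4) with $\xi=+1$ and $\xi=-1$, using the same $u,\nu,\eta,z$. Put $\pi_n=\prod_{l<n}(1-\delta s_l)$. We have $m_n=\frac12\mathbb E[\phi(x_n^+)-\phi(x_n^-)]$ and $\Gamma\ge0$. Induction therefore gives $x_n^+\ge x_n^-$, $m_n\ge0$ and $h_n^+-h_n^-\ge2\beta m_n$. Consequently, for $n\ge1$,

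$$x_n^+-x_n^-\ge2u\pi_n+2\beta(1-\pi_n)\min_{l<n}m_l.$$

The right side is bounded. By Lemma 4(d), $|x_n^-|\le C$ with probability at least $1/2$ given $(z,u)$. Since $\phi'$ is bounded below on compact sets,

$$\mathbb E[\xi\phi_n\mid z,u]\ge c\Big(u\pi_n+(1-\pi_n)\min_{l<n}m_l\Big). \tag{13}$$

On $\mathcal N$ we have $\pi_n\ge1/2$. Hence $m_n\ge cp_0\,\mathbb Eu\ge cp_0m_0$, where the last step uses $\phi'\le1$.

Now let $n\delta\ge1$ and $S=\sum_{l<\lceil1/\delta\rceil}\delta s_l$. Then $S\le2$ and $\mathbb ES\ge1/2$. It follows that $\mathbb E(1-\pi_n)\ge\mathbb E(1-e^{-S})\ge1/6$. Setting $u=0$ in (13) gives the bound on $m_n^{\rm un}$. The passage to continuous time is in SI Sec. S4. ∎

### C. Proof of Theorem 2

(a) The tails of $\sum d_n$ tend to zero. By Theorem 6, the expected oscillation of $z^k$ on $\{n,n+1,\dots\}$ also tends to zero. Hence $z_n^k$ converges almost surely, and $\zeta_n$ converges in $\mathcal H$. The limit of $z_n^k$ is a nondegenerate Gaussian, so the gate is eventually constant.

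Next, $\|\phi_n-\zeta_n\|^2\le d_n/\delta\to0$, so $\phi_n$ converges in $L^2$. By Lemma 4(b), so does $h_n$. The function $\phi$ is strictly increasing, and the moments of $x_n$ are uniformly bounded. Therefore $x_n$ converges in $L^2$ as well. Finally, $s_nf_n=(x_{n+1}-x_n)/\delta\to0$.

(b) On $\mathcal N$ the neuron never opens. There $f_n$ equals $\beta\eta_n$ plus a function of $(\xi,u,\nu)$. Since $\operatorname{Var}(\beta\eta_n)=g^2\|\psi_n\|^2\ge g^2b^2$, we obtain $\mathbb Ef_n^2\ge p_0g^2b^2$.

(c) Fix $n$. Apply the Gram–Schmidt representation of SI Sec. S1 to the activity vectors of both runs, in the order $\boldsymbol\phi_0,\boldsymbol\phi_0',\boldsymbol\phi_1,\boldsymbol\phi_1',\dots$. The modulatory fields of neuron $i$ in both runs become linear forms in a standard Gaussian vector of fixed dimension. These vectors are i.i.d. in $i$ and independent of the cues. The forms are random but are the same for all neurons. For each modulator, their Gram matrix is that of the finite-network versions of $\zeta_l$ and $\zeta_l'$.

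Let $p_N$ be the Gaussian measure of the set on which all these forms are at most $-1$. By Proposition 3, each run satisfies (12) and $\langle1+e_0,\zeta_l\rangle\ge b$, up to errors that vanish in probability. The shift direction $1+e_0$ is the same for both runs. The argument of Sec. V A therefore gives $p_N\ge c$ with probability tending to one, with $c$ independent of $n$.

The law of large numbers holds uniformly over intersections of a fixed number of half-spaces. Hence the neurons that stay closed in both runs contribute at least $p_N\,\mathbb E(x_0-x_0')^2-o(1)$ to $N^{-1}|\mathbf x_n-\mathbf x_n'|^2$. ∎

## VI. CONCLUSION AND OUTLOOK

With two modulators and a positive baseline, binary gating stops the mean-field Euler dynamics at every load and gain. Permanent overlap and a continuum of steady states both follow. Neither self-coupling nor any stability assumption on the active subnetwork is needed.

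The proof does not reach the exact model of [6], for two reasons. First, the baseline is what bounds the integrated feedback in Lemma 4(c), and our constants degenerate as $b\to0$. Second, a single gate closes and reopens on the same hyperplane. A trajectory may return to that hyperplane at the point where it left, and then no force builds up. Curves whose arcs are all convex sets behave this way; compare [16].

The constant $p$ is small, and we do not claim that the final overlap exceeds the initial one. We also do not exchange the limits $N\to\infty$ and $t\to\infty$. These questions remain open, as does the true growth of the memory lifetime with $\gamma$.

---

# Supplementary Information

## S1. DYNAMICAL MEAN-FIELD THEORY

We prove Proposition 3 using the following qualitative form of [10, Theorem 2.4].

*Let $H$ be a symmetric matrix of size $N'$ with independent centered entries on and above the diagonal, such that $\sqrt{N'}H_{ij}$ is uniformly sub-Gaussian. Let $y^0=0$ and $y^t=HF_t(y^0,\dots,y^{t-1})$. Suppose $F_t$ acts row by row, through $C^3$ functions $F_{t,i}$ whose values at zero and derivatives of orders one to three are uniformly bounded. Fix the number of steps and a number of rows. For $C^3$ test functions of these rows, with polynomially bounded derivatives, expectations agree up to a negative power of $N'$ with those for independent rows*

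$$y_i^t=Z_i^t+\sum_{s<t}\Big(\sum_j\mathbb EH_{ij}^2\;\mathbb E\frac{\partial F_{t,j}}{\partial Z_j^s}\Big)F_{s,i}.$$

*Here $Z_i$ is centered Gaussian, with $\mathbb EZ_i^tZ_i^s=\sum_j\mathbb EH_{ij}^2\,\mathbb EF_{t,j}F_{s,j}$.*

**Nondegeneracy.** The single-site variables $\phi_n$ are linearly independent. Indeed, $\phi_0\ne0$. Suppose $\phi_0,\dots,\phi_n$ are independent in this sense. Then $(\eta_0,\dots,\eta_n)$ is nondegenerate and $\zeta_n\ne0$. On the event $s_n>0$, which has positive probability, $\phi_{n+1}$ is strictly increasing in $\eta_n$. The earlier $\phi_l$ do not depend on that coordinate. This completes the induction.

**Removing $W^k$.** We use Gaussian conditioning as in [17]. Let $\mathbf q_n$ be the Gram–Schmidt orthonormalization of the activity vectors $\boldsymbol\phi_n$, completed measurably in case of degeneracy. Each $\mathbf q_n$ is determined before $W^k\mathbf q_n$ is revealed. Hence the vectors $\boldsymbol\omega_n^k=W^k\mathbf q_n$ are independent standard Gaussians, independent of the patterns and the initial data. Moreover,

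$$N^{-1/2}W^k\boldsymbol\phi_n=\sum_{l\le n}\Lambda^N_{nl}\,\boldsymbol\omega_l^k,$$

where $\Lambda^N$ is the Cholesky factor of the empirical correlation matrix.

**An auxiliary iteration.** Let $A$ be the matrix with rows $\boldsymbol\xi^\mu/\sqrt N$, $\mu\ge2$. Define an auxiliary network by replacing $\Lambda^N$ with the Cholesky factor of $(\mathbb E\phi_n\phi_l)$ and using the input

$$\beta\boldsymbol\xi^1m_n+\beta A^\top A\boldsymbol\phi_n-\kappa\boldsymbol\phi_n.$$

Condition on everything except $A$. The gates are then fixed numbers in $[0,1]$. Each activity is a smooth function, with bounded derivatives, of its own coordinate of the earlier vectors $A^\top A\boldsymbol\phi_l$. The quoted theorem thus applies to the symmetric matrix with off-diagonal blocks $A$ and $A^\top$.

Its coefficients converge by the law of large numbers for the i.i.d. neuron data. On the pattern side, $A\boldsymbol\phi_n$ is represented by $v_n=Z_n+\sum_{l<n}R_{nl}v_l$, with $\mathbb EZ_nZ_l=\mathbb E\phi_n\phi_l$. Hence $v=GZ$. On the neuron side, $A^\top A\boldsymbol\phi_n$ is represented by $\eta_n+\alpha\psi_n$, with the covariance in (5). Applying the theorem to one row and to two rows shows that the empirical law and its moments converge in probability.

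**Comparison.** Write $|\cdot|_N=|\cdot|/\sqrt N$. Suppose that the true and auxiliary states differ by $o(1)$ in this norm, in probability, through time $n$. Then the empirical overlap converges to $m_n$, and $\Lambda^N$ converges by nondegeneracy. Since $\|A\|\le C$ with probability tending to one, the inputs and the next modulatory fields differ by $o(1)$.

The gates differ by $o(1)$ even for $\gamma=\infty$, because the limiting $z_n^k$ has no atom at zero. The auxiliary force has a bounded empirical fourth moment. The next neuronal states therefore differ by $o(1)$ too, and induction completes the proof. ∎

## S2. UNIFORM BOUNDS AND DISSIPATION

**Proof of Lemma 4.** (a) Suppose the rows of $\Gamma$ and $G-I$ before $n$ are nonnegative. Since $0\le\delta s_l\le1$, the variable $x_n$ is nondecreasing in each $\eta_l$. Thus row $n$ of $R$ is nonnegative. So is row $n$ of $G-I=RG$, and so is row $n$ of $\Gamma$, because $\kappa\le\alpha\beta$.

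(b) Gaussian integration by parts gives $\Pi\phi_n=\sum_lR_{nl}\eta_l$. By (5), the map $\eta_l\mapsto\sqrt\alpha\,\psi_l$ is an isometry. It sends $\Pi\phi_n$ to $\sqrt\alpha(\psi_n-\phi_n)$. This proves the identity and shows that $\|\mathcal G\|\le1+\alpha^{-1/2}$. The other bounds follow from $m_n=\langle\xi,\phi_n\rangle$ and $h_n=\chi_n+\alpha\beta\psi_n-\kappa\phi_n$.

(c) Let $\tilde x$ solve (4) with $(\xi,\nu,\eta)$ negated and the same $u,z$. Given $z$, it has the law of $x$. If $x_l+\tilde x_l\ge0$, then $\phi(x_l)+\phi(\tilde x_l)\ge2b$. Since $\Gamma\ge0$, induction gives $x_n+\tilde x_n\ge0$ for all $n$. Hence $\mathbb E[\phi_n\mid z]\ge b$, and

$$b\le b\sum_lG_{nl}\le\mathbb E\psi_n\le1+\alpha^{-1/2}.$$

This bounds the row sums of $\Gamma$. The claims about $\zeta_n$ hold because it is a convex combination of $e_0$ and the $\phi_l$.

(d) The feedback term in (4) is bounded by (c). The variables $x_n$ and $Y_n$ are convex combinations of $(x_0,h_0,\dots,h_{n-1})$ and $(x_0,\chi_0,\dots,\chi_{n-1})$, respectively. The weights are the same and depend only on $z$. Both claims follow. ∎

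**Proof of Lemma 5.** Put $\theta=\delta s_n$. We may assume $\theta>0$ and $f_n>0$, since the case $f_n<0$ is symmetric. For $y\in[x_n,x_{n+1}]$,

$$h_n-y\ge(x_{n+1}-y)/\theta\ge(\phi_{n+1}-\phi(y))/\theta.$$

Integration against $\phi'(y)$ gives the first part of (8). For the second part, use $\phi'(y)\ge(1-b)e^{-2|y|}$ and $\int_{x_n}^{x_{n+1}}(h_n-y)\,dy\ge\theta f_n^2/2$. Both inequalities also hold for each neuron of the finite network.

Consider the Hopfield energy [1, 18]

$$\mathcal E=\frac1N\sum_i\int_0^{x_i}y\,\phi'(y)\,dy-\frac1{2N}\boldsymbol\phi^\top M\boldsymbol\phi.$$

With probability tending to one, $\|M\|\le C$, and then $|\mathcal E|\le C$ at every state. Since $M\succeq-\kappa I$, inequality (8) gives

$$\mathcal E_n-\mathcal E_{n+1}\ge\frac1N\sum_i\Big(\Delta_{n,i}-\frac\kappa2(\phi_{n+1,i}-\phi_{n,i})^2\Big)\ge\frac1{2N}\sum_i\Delta_{n,i}.$$

Sum over finitely many steps and apply Proposition 3. This yields $\sum_n\mathbb E\Delta_n\le C$.

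The lag $v_n=\phi_n-\zeta_n$ satisfies $v_{n+1}=(1-\delta/\tau)v_n+\phi_{n+1}-\phi_n$. Convexity and (8) give

$$\|v_{n+1}\|^2\le(1-\delta/\tau)\|v_n\|^2+2\tau\,\mathbb E\Delta_n.$$

Hence $\sum_n\delta\|v_n\|^2\le C$. Finally, the squared increments of $\phi_n$ and $\zeta_n$ are at most $C\delta d_n$. Cauchy–Schwarz gives (9). ∎

## S3. PROOF OF THE FRICTION LAW

### S3.1. Feedback cannot cancel the force

Define the *strain* of the passive copy (7) by

$$\ell_n^2=\mathbb E[(\chi_n-Y_n)^2\mid z].$$

This is a conditional variance, and $\ell_n\le C$. The true force also contains feedback, which might cancel the strain. We exclude this by looking at rare saturated neurons, for which the feedback is almost constant.

**Lemma 7.** *Let $0<r\le1/2$. On the event $\ell_n\ge r$,*

$$\mathbb E[\Delta_n\mid z]\ge\delta s_n\exp\big(-C\log^2(1/r)\big).$$

*Proof.* By the isometry in (5), there is a variable $Z'$ in the closed span of the $\eta_l$ such that

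$$\|Z'\|\le1,\qquad \mathbb EZ'\eta_l=\sqrt\alpha\,\mathbb E\psi_l\ge\sqrt\alpha\,b.$$

Put $Z=\nu+Z'$. Let $\hat{\mathbb P}$ have density $\varrho=\exp(LZ-L^2\mathbb EZ^2/2)$, where $L\ge1$. From now on, condition on $z$.

The change of measure shifts $x_0$ and every $\chi_l$ upward by at least $cL$, without changing their fluctuations. It therefore does the same to every $Y_l$. By Lemma 4(d) and the bound $1-\phi(x)\le2e^{-2x}$,

$$\hat{\mathbb E}(1-\phi_l)^2\le Ce^{-cL}\quad\text{for all }l.$$

By (4) and (7), we can write $f_n=\chi_n-Y_n+\sum_l\theta_l\phi_l$. The coefficients $\theta_l$ depend only on $z$, and $\sum_l|\theta_l|\le C$. Replacing each $\phi_l$ by $1$ leaves a variable whose variance under $\hat{\mathbb P}$ is $\ell_n^2$. Thus

$$(\hat{\mathbb E}f_n^2)^{1/2}\ge r-Ce^{-cL}\ge r/2$$

when $L$ is a sufficiently large constant multiple of $\log(1/r)$. By Cauchy–Schwarz,

$$r^4/16\le(\mathbb E\varrho f_n^2)^2\le\mathbb E\big[f_n^2e^{-2|x_n|-2|h_n|}\big]\;\mathbb E\big[\varrho^2f_n^2e^{2|x_n|+2|h_n|}\big].$$

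The last factor is at most $e^{CL^2}$, by Lemma 4(d) and another use of Cauchy–Schwarz. Now apply (8). ∎

### S3.2. The cost of one window

**Lemma 8.** *There is a constant $w_0>0$ with the following property. Let $I$ have duration at most $T$, where $T\ge1$, and diameter $r>0$. Suppose*

$$\max\{w(I),\ \gamma^{-1}\log 2T\}\le w\le w_0.$$

*Then*

$$D(I)\ge\exp\big(-C(w/r)^2-C\log^2(1/r)\big).$$

*Proof.* Write $I=\{n_0,\dots,n_1\}$ and $D=D(I)$. We may assume $D\le r^8$. Since $r\le3w_0$, choosing $w_0$ small makes both $r$ and $w$ as small as needed below.

The *open time* of a set of indices is the sum of $\delta s_n$ over that set. The indices in $I$ at which all $z_n^k\le-w$ have total open time at most

$$2Te^{-\gamma w}\le1. \tag{S1}$$

**Step 1: two quiet times.** By (9), the duration of $I$ is at least $cr^2/D\ge4$. So for each $n\in I$ there is a set $U_n\subset\{n_0,\dots,n_1-1\}$ of $\lceil1/\delta\rceil$ indices, all within time $2$ of $n$. Some $l\in U_n$ has $d_l\le\delta D$. Together with (9), this gives

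$$\|\phi_n-\zeta_n\|\le C\sqrt D\qquad(n\in I). \tag{S2}$$

Apply the same observation near two times that realize the diameter. We obtain $j_0,j_1\in I$ such that $d_{j_0},d_{j_1}\le\delta D$ and $v=\phi_{j_1}-\phi_{j_0}$ has norm at least $r/2$.

**Step 2: the field $\chi$ must move.** We claim that

$$\rho:=\|\chi_{j_1}-\chi_{j_0}\|\ge cr. \tag{S3}$$

This needs proof because the Hebbian matrix has a kernel when $\alpha<1$. Partition the probability space into three events determined by $z$:

- the active event $\mathcal A$, on which some $z^k$ is positive throughout $I$;
- the frozen event $\mathcal F$, on which every $z^k$ is at most $-w$ throughout $I$;
- the remaining event $\mathcal S$.

On $\mathcal S$, some $|z_{j_0}^k|$ is at most $w$ plus the oscillation of $z^k$ on $I$. Markov's inequality and $\|\zeta_{j_0}\|\ge c$ give $\mathbb P(\mathcal S)\le C\sqrt w$. The event that all $z_{j_0}^k$ are negative is disjoint from $\mathcal A$. Hence $\mathbb P(\mathcal F)\ge2^{-K}-C\sqrt w\ge c$.

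On $\mathcal F$, (8), (S1) and Cauchy–Schwarz give

$$\|(\phi_n-\phi_l)\mathbf 1_{\mathcal F}\|\le\sqrt{2D}\qquad(n,l\in I). \tag{S4}$$

On $\mathcal A$ we have $s_n\ge a_*:=\frac12\min_k a_k$. For $j=j_0,j_1$, inequality (8), Lemma 4(d) and Cauchy–Schwarz give

$$\mathbb E[f_j^2\mathbf 1_{\mathcal A}]\le C\sqrt{d_j/\delta}\le Cr^4.$$

Now $x_j+\kappa\phi_j=\chi_j+\alpha\beta\psi_j-f_j$. Increments of $x+\kappa\phi(x)$ dominate those of $\phi(x)$ in absolute value. Also $g\|\mathcal Gv\|\le\rho$, by (4) and (5). Therefore $\|v\mathbf 1_{\mathcal A}\|\le C\rho+Cr^2$.

Finally, $\mathcal S$ is independent of $\eta$. Testing against unit vectors in the span of $\eta$ gives $\|\Pi(v\mathbf 1_{\mathcal S})\|\le\sqrt{\mathbb P(\mathcal S)}\,\|v\|$. Lemma 4(b) now yields

$$\|v\|\le\|\mathcal Gv\|+\alpha^{-1/2}\|\Pi v\|\le C\rho+Cr^2+Cw^{1/4}\|v\|.$$

For small $w_0$, this proves (S3).

**Step 3: a neuron that is closed in the middle of the motion.** Put

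$$e=(\chi_{j_1}-\chi_{j_0})/\rho,\qquad \lambda_n=\langle e,\chi_n-\chi_{j_0}\rangle/\rho.$$

The deterministic coordinate $\lambda_n$ equals $0$ at $j_0$ and $1$ at $j_1$. By Lemma 4(b) and (S3), there is $e_1\in L^2$ with $\|e_1\|\le C/r$ and $\lambda_n=\langle e_1,\phi_n-\phi_{j_0}\rangle$. Define

$$e_2=\mathbf 1_{\mathcal F}/\mathbb E[\phi_{j_0}\mathbf 1_{\mathcal F}],\qquad e_3=e_1-\langle e_1,\phi_{j_0}\rangle e_2.$$

Lemma 4(c) gives $\|e_2\|\le C$, and so $\|e_3\|\le C/r$. By (S2) and (S4), uniformly on $I$,

$$\langle e_2,\zeta_n\rangle=1+O(r^4),\qquad \langle e_3,\zeta_n\rangle=\lambda_n+O(r^3). \tag{S5}$$

Next write $z_n^1=\vartheta_nz_{j_0}^1+\tilde z_n$, with $\tilde z$ independent of $z_{j_0}^1$. Here $|\vartheta_n-1|\le Cr\le1$. Jensen's inequality gives

$$\mathbb E\max_I|\tilde z_n|\le\mathbb E\max_I|z_n^1-z_{j_0}^1|\le2w.$$

Intersect the independent events $\max_I|\tilde z_n|\le4w$ and $|z_{j_0}^1|\le w$. This shows that $\mathbb P(\max_I|z_n^1|\le6w)\ge cw$.

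Combine this bound with (10) and (S5). For any $|A|,|B|\le80w$,

$$\mathbb P\big(|z_n^k-A-B\lambda_n|\le7w\ \text{for all }n\in I\big)\ge cw\,e^{-C(w/r)^2}.$$

Choose the profile $80w(\frac14-\lambda)$ for $k=1$, the profile $80w(\lambda-\frac34)$ for $k=2$, and the constant $-10w$ for $k\ge3$. This is the only use of $K\ge2$. We obtain an event $\mathcal B$, determined by $z$, with

$$\mathbb P(\mathcal B)\ge(cw)^Ke^{-C(w/r)^2}. \tag{S6}$$

On $\mathcal B$, we have $s_n\ge a_*$ whenever $\lambda_n\le1/8$ or $\lambda_n\ge7/8$. By (S1), the indices with $3/8\le\lambda_n\le5/8$ have total open time at most $1$.

**Step 4: this neuron must dissipate.** Fix $z\in\mathcal B$. Project the passive copy onto the direction of motion:

$$y_n=\big(\mathbb E[eY_n\mid z]-\langle e,\chi_{j_0}\rangle\big)/\rho.$$

Since $e$ and $\chi$ are independent of $z$,

$$y_{n+1}-y_n=\delta s_n(\lambda_n-y_n),\qquad |\lambda_n-y_n|\le\ell_n/\rho\le C/\rho.$$

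Call an index $n_0\le n<n_1$ *strained* if $|\lambda_n-y_n|>1/32$. Let $S$ be the open time of the strained indices. We claim that $S\ge cr$.

This is clear if $S\ge a_*$, so suppose $S<a_*$. By (9), we have $\lambda\le1/8$ on $U_{j_0}$ and $\lambda\ge7/8$ on $U_{j_1}$. Each of these two sets has open time at least $a_*$, so each contains an unstrained index. At those indices $y\le5/32$ and $y\ge27/32$, respectively.

Thus $y$ crosses the interval $[13/32,19/32]$. Choose a run of steps that crosses it, in which every step but the first starts inside the interval. The run covers a distance of at least $6/32$.

An unstrained step that starts inside the interval has $\lambda_n\in[3/8,5/8]$. All such steps together therefore move $y$ by at most $1/32$. The first step, if unstrained, moves it by at most another $1/32$. The strained steps must cover at least $1/8$, and they cover at most $CS/\rho$. This proves the claim.

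At every strained index, $\ell_n\ge\rho/32\ge cr$. Lemma 7 gives

$$D\ge\mathbb P(\mathcal B)\cdot cr\cdot e^{-C\log^2(1/r)}.$$

Inserting (S6) and $w\ge r/3$ completes the proof. ∎

### S3.3. Passing to all scales

Lemma 8 is weak when the width is much larger than the diameter. Such a window, however, contains very many wide subwindows, and one of them must be cheap. A minimal counterexample makes this precise.

*Proof of Theorem 6.* We choose $q$ first and then $X_0$. Suppose the theorem fails, and take a counterexample $(I,X)$ with the fewest indices. Then $D(I)\le e^{-X}$ and $w(I)>X^{-q}$. In particular, $r=r(I)$ and $D(I)$ are positive.

Remove the last index of $I$. Minimality and (9) give

$$w(I)\le X^{-q}+Ce^{-X/2}\le2X^{-q}=:w.$$

Let $J=\lceil e^{X/q}\rceil$. Group the indices $n\in I$ by the value of $\lfloor J\,D(\{n_0,\dots,n\})/D(I)\rfloor$. This gives at most $J+1$ proper subwindows, each of cost at most $e^{-X(1+1/q)}$. By minimality, each has width at most

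$$X^{-q}(1+1/q)^{-q}\le X^{-q}/2.$$

For large $X_0$, inequality (11) now gives $X^{-q}/2\le2r\sqrt{X/q}$. Therefore

$$(w/r)^2\le64X/q,\qquad r\ge X^{-q-1}. \tag{S7}$$

We check the hypotheses of Lemma 8. By (9), $r^2\le CTe^{-X}$. Together with (S7), this implies $X\le2\log T$ for large $X_0$. Hence

$$w\ge(2\log2T)^{-q}\ge\gamma^{-1}\log2T.$$

Also $w\le w_0$ for large $X_0$. Lemma 8 and (S7) then yield

$$X\le\frac{64C}{q}X+C(q+1)^2\log^2X,$$

where $C$ does not depend on $q$. This is false if $q\ge128C$ and $X_0$ is large enough. ∎

## S4. CONTINUOUS TIME AT FINITE STEEPNESS

Fix $\gamma<\infty$ and a time horizon $T$. With probability tending to one, $\|M\|$, $\|W^k\|/\sqrt N$ and the normalized initial norms are bounded. On this event, both the exact and the Euler trajectories have normalized speed at most $C_T$.

Let $\mathbf s,\mathbf f$ be the gates and forces of the exact solution. With products taken componentwise,

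$$\mathbf s\,\mathbf f-\mathbf s_n\mathbf f_n=\mathbf s\,(\mathbf f-\mathbf f_n)+(\mathbf s-\mathbf s_n)\,\mathbf f_n.$$

For $L\ge1$, the normalized norm of this vector is at most $C\gamma L$ times the distance between the two states, plus $|\mathbf f_n\mathbf 1_{\{|\mathbf f_n|>L\}}|_N$. By Proposition 3 and Lemma 4(d), the last term is at most $Ce^{-cL^2}+o(1)$. The equations for $\mathbf z^k$ are globally Lipschitz. Grönwall's inequality therefore bounds the normalized distance on $[0,T]$ by

$$C_Te^{C\gamma LT}\big(\delta+e^{-cL^2}\big)+o(1)$$

in probability. Let $N\to\infty$, then $\delta\to0$, then $L\to\infty$. It follows that the limiting Euler overlaps are Cauchy as $\delta\to0$, and that the exact overlaps converge in probability to their limit. The bounds of Theorem 1 are uniform in $\delta$, so they carry over. ∎

## S5. RELEVANT LITERATURE

The gated Hebbian model and its numerical phenomenology are due to Goto et al. [6], as is the picture of frozen neurons guiding the active ones. Frozen stabilization was proposed by Can and Krishnamurthy [5]. The form of the single-site equations comes from [3, 6], and our finite-time justification applies the existing methods of [10, 17]. The energy function and the Gaussian inequalities are classical [1, 15, 18]. The contribution here is the friction law and its consequences at infinite time.
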